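# The Preconditioner Drift Floor: A Short Proof of a Corrected Convergence Theorem for FedPAC

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem for FedPAC (Liu et al., 2026) claims a non-convex rate with no heterogeneity term, in which the cost of preconditioner drift vanishes as training proceeds. **That theorem is false as stated, so it cannot be proved at full strength.** On a scalar problem with two clients, the algorithm stays at a non-stationary point for every admissible tuning. We prove a corrected theorem under the same assumptions by a short argument with two parts: (i) **one summed inequality** for the global correction, and (ii) **one decomposition** of the preconditioned direction. The claimed rate follows under four additional conditions: linear preconditioners, no drift within rounds, full participation, and a separate server stepsize. Explicit examples show that none of the four can be dropped.

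## 1. Introduction

Clients that train on different data learn different preconditioners, and averaging their updates can distort the descent direction. Liu et al. (2026) call this effect *preconditioner drift*. Their method, FedPAC, averages the preconditioner states after each round and mixes the previous global direction into every local step.

We refer throughout to the February 2026 version of their paper. In the notation recalled below, its Theorem 5.7 asserts

$$
\mathcal G_R:=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2
\lesssim\frac{L\Delta}{R}+\sqrt{\frac{L\Delta\sigma_l^2+L_\Theta^2G^2\bar\Delta_D}{SKR}}
\tag{1}
$$

whenever

$$
0<\eta\le\min\Big\{\frac{\mu}{4LM^2K},\ \frac1{2LMK}\Big\}.
\tag{2}
$$

Arbitrarily small steps make arbitrarily little progress, so (1) has to be read as a claim about suitably tuned parameters. It fails under that reading too. This leaves the following question:

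*What does FedPAC guarantee under these assumptions, and how simply can it be proved?*

Our contributions are as follows:

- We prove a corrected bound for FedPAC and its baseline FedSOA by a single argument. It allows partial participation and nonlinear preconditioners, and needs no bounded-heterogeneity assumption.
- We recover (1) under four additional conditions and quantify the cost of removing each.
- We refute (1) by four scalar examples, each violating just one condition. They match the four additional terms in order.

## 2. Related Work

### 2.1 First-order FL with heterogeneous clients

With identity preconditioners, FedPAC is FedCM (Xu et al., 2021), also called FedAvg-M. Cheng et al. (2024) prove the rate $L\Delta/R+\sqrt{L\Delta\sigma_l^2/(NKR)}$ for this method under full participation, without any gradient bound. We use two standard devices from this literature: separate local and server stepsizes (Karimireddy et al., 2020; Yang et al., 2021), and control of local movement by a second-moment bound (Yu et al., 2019).

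### 2.2 Momentum and biased gradients

Our auxiliary sequence comes from the heavy-ball analyses of Ghadimi et al. (2015) and Yan et al. (2018). Y. Liu et al. (2020) combine it with the reduced variance of the momentum buffer. Lemma A.1 uses these same two ideas, with a summed second-moment inequality in place of their weighted Lyapunov function. The treatment of bias follows the usual analysis of biased SGD (Ajalloheian & Stich, 2020).

### 2.3 Preconditioned optimization in FL

The mechanisms behind our first three examples are known. Wang et al. (2021) show that client-specific preconditioners cause a persistent bias. Takezawa et al. (2025) show that local Muon can remain at its initial point. Liu (2026a) shows, for another algorithm, that client sampling cannot be ignored.

The closest work is FedMIX-P (Liu, 2026b). It gives a bound with a non-vanishing drift term, similar in shape to Theorem 4.5, and a two-client non-stationary fixed point. That bound needs no second-moment constant $G$. It assumes linear symmetric preconditioners, bounded heterogeneity and almost surely bounded drift, and it does not cover FedPAC's correction step.

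## 3. The Unified Algorithm

### 3.1 Problem Setup

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $\Delta=f(x^0)-\inf f<\infty$. There are $R$ rounds of $K$ local steps. Round $r$ uses a uniformly random set $\mathcal S_r$ of $S$ clients, drawn independently of the past. We write $\operatorname{Avg}$ for the uniform average over $0\le r<R$, $i\in\mathcal S_r$ and $0\le k<K$.

### 3.2 A Common Form for FedPAC and FedSOA

Let $m^r$ denote the global direction, with $m^0=0$. A participating client starts from $x_i^{r,0}=x^r$ and $\Theta_i^{r,0}=\Theta^r$. At step $k$ it draws a stochastic gradient $g_i^{r,k}$ at $x_i^{r,k}$ and computes

$$
\begin{aligned}
\tilde g_i^{r,k}&=P_{\Theta_i^{r,k}}(g_i^{r,k}),\\
x_i^{r,k+1}&=x_i^{r,k}-\eta\big[(1-\beta)\tilde g_i^{r,k}+\beta m^r\big],\\
\Theta_i^{r,k+1}&=\mathrm{UpdateState}(\Theta_i^{r,k},g_i^{r,k}).
\end{aligned}
\tag{3}
$$

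The server then sets

$$
m^{r+1}=\frac1{SK\eta}\sum_{i\in\mathcal S_r}(x^r-x_i^{r,K}),\qquad
x^{r+1}=x^r-\gamma m^{r+1},\qquad
\Theta^{r+1}=\frac1S\sum_{i\in\mathcal S_r}\Theta_i^{r,K}.
$$

The main text of Liu et al. (2026) uses plain model averaging, which is $\gamma=\eta K$. Their appendix leaves $\gamma$ free. We treat both versions. FedSOA has $\beta=0$ and $\gamma=\eta K$, and resets $\Theta_i^{r,0}=0$.

### 3.3 Drift Within a Round

The quantity in (1) is

$$
\bar\Delta_D=\mathbb E\operatorname{Avg}\|\Theta_i^{r,K}-\Theta^{r+1}\|^2 .
$$

It records only the final states of each round, and can vanish even when the states applied to gradients disagree. We therefore measure the applied states.

**Definition 1 (Applied drift).** Choose reference states $\hat\Theta^{r,k}$ common to all clients. If $S=N$, they may be arbitrary random states. If $S<N$, they must be determined before $\mathcal S_r$ is drawn, as $\Theta^r$ is. Set

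$$
D=\mathbb E\operatorname{Avg}\Big[\|\Theta_i^{r,k}-\hat\Theta^{r,k}\|^2\,\|\nabla f_i(x_i^{r,k})\|^2\Big].
$$

If the gradients are bounded by $G$, then $D$ is at most $G^2$ times the mean squared state deviation. Thus $L_\Theta^2D$ is the counterpart of $L_\Theta^2G^2\bar\Delta_D$.

## 4. Theoretical Analysis

We work under the assumptions of Theorem 5.7 of Liu et al. (2026).

**Assumption 4.1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.2 (Stochastic gradients).** Given all earlier draws, $g_i^{r,k}$ has mean $\nabla f_i(x_i^{r,k})$ and variance at most $\sigma_l^2$. Throughout the run, $\mathbb E[\|g_i^{r,k}\|^2\mid i\in\mathcal S_r]\le G^2$.

**Assumption 4.3 (Coercivity and boundedness).** For some $0<\mu\le M$ and all $\Theta,v$, we have $\langle v,P_\Theta(v)\rangle\ge\mu\|v\|^2$ and $\|P_\Theta(v)\|\le M\|v\|$.

**Assumption 4.4 (Lipschitz dependence on the state).** For all $\Theta,\Theta',v$, we have $\|P_\Theta(v)-P_{\Theta'}(v)\|\le L_\Theta\|\Theta-\Theta'\|\|v\|$.

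Two more quantities enter the bound. Neither adds an assumption.

*Nonlinearity.* Fix matrices $A_\Theta$ satisfying Assumptions 4.3–4.4, and a number $\nu$, such that

$$
\|P_\Theta(v)-A_\Theta v\|\le\nu\|v\|\qquad\text{for all }\Theta,v.
$$

For linear $P$, take $A=P$ and $\nu=0$. The choice $A_\Theta=\mu I$, $\nu=M$ is always valid, because $\|P_\Theta(v)-\mu v\|^2\le(M^2-\mu^2)\|v\|^2$.

*Variance.* Let $\rho=\frac{N-S}{S(N-1)}$, with $\rho=0$ when $S=N$, and put

$$
V=\frac{\sigma_l^2}{SK}+\rho\zeta^2,\qquad
\zeta^2=\frac1{RN}\sum_{r<R}\sum_{i=1}^N\mathbb E\|\nabla f_i(x^r)-\nabla f(x^r)\|^2 .
$$

Each client's first gradient is drawn at $x^r$, so Assumption 4.2 gives $\zeta^2+\mathcal G_R\le G^2$.

In our results, $\lesssim$ hides constants depending only on $\mu$ and $M$.

**Theorem 4.5 (Convergence of FedPAC and FedSOA for non-convex functions).** *Under Assumptions 4.1–4.4, let $\eta>0$, $0\le\beta<1$ and $0<\gamma\le\frac{(1-\beta)\mu}{2LM^2}$. Then*

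$$
\mathcal G_R\lesssim\frac{\Delta}{\gamma R}+L\gamma V+L_\Theta^2D+\nu^2G^2+(\eta KLG)^2 .
\tag{4}
$$

For $\gamma=\eta K$ and $\beta\le\frac12$, the theorem covers the entire range (2). This includes FedSOA and FedPAC's default $\beta=\frac12$.

**Corollary 4.6 (Separate server stepsize).** *Let $\Delta>0$, and suppose the assumptions hold for the run with*

$$
\gamma=\min\Big\{\frac{\mu}{4LM^2},\sqrt{\frac{\Delta}{LVR}}\Big\},\qquad
0\le\beta\le1-\frac{2LM^2\gamma}{\mu},\qquad
\eta K\le\min\Big\{\gamma,\frac1G\sqrt{\frac{\Delta}{LR}}\Big\},
$$

*where $1/0=\infty$. Then*

$$
\mathcal G_R\lesssim\frac{L\Delta}{R}+\sqrt{\frac{L\Delta\sigma_l^2}{SKR}}+\sqrt{\frac{L\Delta\rho\zeta^2}{R}}+L_\Theta^2D+\nu^2G^2 .
\tag{5}
$$

*In particular, the claimed rate (1) holds if $S=N$, $D=0$ and $P$ is linear.*

**Corollary 4.7 (Plain model averaging).** *Let $\Delta>0$, and suppose the assumptions hold for the run with*

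$$
\gamma=\eta K=\min\Big\{\frac{\mu}{32LM^2},\sqrt{\frac{\Delta}{LVR}},\frac1L\Big(\frac{L\Delta}{G^2R}\Big)^{1/5}\Big\},\qquad
\beta=1-\frac{2LM^2\gamma}{\mu}.
$$

*Then (5) holds with the additional term $G^{2/5}(L\Delta/R)^{4/5}$.*

**Theorem 4.8 (Failure of the claimed rate).** *Let $0<\varepsilon\le\frac14$. There are four scalar two-client problems with exact gradients, satisfying Assumptions 4.1–4.4, with the following properties. Each conclusion holds for every $R\ge4$, $\beta\in[0,1]$, $\gamma>0$ and $\eta$ obeying (2).*

- **(a) Drift.** *$S=N$, $P$ is linear, and $\mathcal G_R=\varepsilon^2\ge L_\Theta^2D/3$. Any $K\ge2$ is allowed. For $K=2$ one can also arrange $\bar\Delta_D=0$.*
- **(b) Nonlinearity.** *$S=N$, the state is constant, and $\mathcal G_R=\varepsilon^2\ge\nu^2G^2/2$.*
- **(c) Client sampling.** *$S=1$, $P=I$, the state is constant, and $\mathcal G_R\ge R^{-1/2}/8$.*
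- **(d) Plain averaging.** *$S=N$, $P=I$, the state is constant, and $\mathcal G_R\ge R^{-4/5}/144$ whenever $\gamma=\eta K$.*

The right side of (1) is $O(R^{-1/2})$ in (a) and $O(R^{-1})$ in (b)–(d). Each example therefore refutes (1), even if the parameters depend on $R$. Examples (a) and (b) have bounded heterogeneity and apply to FedSOA as well. They thus also refute Theorem 5.6 of Liu et al. (2026), whose bound tends to zero on them.

**(1) Where does the original proof break?** Step 4 of its estimator recursion treats $g_i^{r,k}$ as centered at $\nabla f$ rather than $\nabla f_i$, which loses the sampling variance. The same step handles $P$ as if it were linear and left $\nabla f$ unchanged. The last step of the proof turns a non-decaying drift term into a decaying one without justification.

**(2) Why is the new proof shorter?** That proof and the proof of Cheng et al. (2024) follow the tracking error $\|m^{r+1}-\nabla f(x^r)\|^2$. They couple a descent inequality, a recursion for this error, and an auxiliary estimate of client movement. Our proof has no tracking error. Lemma A.1 disposes of momentum for any sequence of directions, after which the result is a quadratic inequality in $\sqrt{\mathcal G_R}$. Client movement takes one line because we use $G$, which Liu et al. assume and Cheng et al. do not.

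## 5. Conclusion

Under its original assumptions, FedPAC reaches a stationarity level set by applied drift and nonlinearity. Client sampling and plain averaging add two vanishing terms. One short argument gives the upper bounds, and scalar examples show that all four effects occur.

## 6. Limitations and Future Work

**Strength.** Our guarantees are weaker than (1), as Theorem 4.8 requires. The lower bounds concern parameters held constant during a run. **Practical optimizers.** The bound is uninformative when $\nu$ is comparable to $\mu$. Exact orthogonalization and clipping violate Assumption 4.3, so Muon and Sophia need a different analysis. **State timing.** As in (3), the applied state must be fixed before the current gradient is drawn.

## Appendix A. Proof of Theorem 4.5

### A.1 Setup and Notation

Let $\mathbb E_r$ condition on everything before the draw of $\mathcal S_r$. Put

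$$
\alpha=1-\beta,\qquad p^r=\nabla f(x^r),\qquad v^r=\frac1{SK}\sum_{i\in\mathcal S_r}\sum_{k<K}\tilde g_i^{r,k},\qquad\bar v^r=\mathbb E_rv^r .
$$

Summing the local steps gives $m^{r+1}=\beta m^r+\alpha v^r$.

For random arrays, let $\langle y,w\rangle_R=\mathbb E\operatorname{Avg}\langle y_i^{r,k},w_i^{r,k}\rangle$, with norm $\|\cdot\|_R$. A sequence indexed by $r$ alone is regarded as constant in $(i,k)$. Jensen's inequality gives $\|\bar v\|_R\le\|v\|_R\le\|\tilde g\|_R\le MG$. We must bound $F:=\|p\|_R=\sqrt{\mathcal G_R}$.

### A.2 A Key Lemma: Removing the Momentum

**Lemma A.1.** *We have $\|m\|_R\le\|v\|_R$ and*

$$
\langle p,v\rangle_R\le\frac{\Delta}{\gamma R}+L\gamma\Big(\frac\beta\alpha\|\bar v\|_R^2+\|v\|_R^2\Big).
$$

*Proof.* Split $m^{r+1}$ into its conditional mean and its fluctuation. Convexity gives

$$
\mathbb E\|m^{r+1}\|^2\le\beta\,\mathbb E\|m^r\|^2+\alpha\,\mathbb E\|\bar v^r\|^2+\alpha^2\,\mathbb E\|v^r-\bar v^r\|^2 .
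$$

Sum over $r<R$ and use $m^0=0$:

$$
\|m\|_R^2\le\|\bar v\|_R^2+\alpha\|v-\bar v\|_R^2=\beta\|\bar v\|_R^2+\alpha\|v\|_R^2\le\|v\|_R^2 .
\tag{6}
$$

The points $z^r=x^r-\frac{\gamma\beta}{\alpha}m^r$ satisfy $z^0=x^0$ and $z^{r+1}=z^r-\gamma v^r$. Smoothness and telescoping give

$$
\langle\nabla f(z),v\rangle_R\le\frac{\Delta}{\gamma R}+\frac{L\gamma}2\|v\|_R^2 .
$$

Since $x^r$ and $z^r$ are known before round $r$,

$$
\langle p-\nabla f(z),v\rangle_R=\langle p-\nabla f(z),\bar v\rangle_R\le\frac{L\gamma\beta}{2\alpha}\big(\|m\|_R^2+\|\bar v\|_R^2\big).
$$

Add these two inequalities and use $\|m\|_R^2\le\|\bar v\|_R^2+\alpha\|v\|_R^2$ from (6). ∎

### A.3 Splitting the Preconditioned Direction

Fix $(r,i,k)$ and abbreviate $g=g_i^{r,k}$, $q=\nabla f_i(x_i^{r,k})$, $A=A_{\Theta_i^{r,k}}$ and $\hat A=A_{\hat\Theta^{r,k}}$. Then

$$
\begin{aligned}
\tilde g=\hat Ap^r
&+\underbrace{\hat A\big(\nabla f_i(x^r)-p^r\big)+A(g-q)}_{\text{noise}}\\
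&+\underbrace{(A-\hat A)q+(\tilde g-Ag)+\hat A\big(q-\nabla f_i(x^r)\big)}_{\text{bias}}.
\end{aligned}
$$

Averaging over $(i,k)$ gives

$$
v^r=\bar A^rp^r+n^r+e^r,\qquad\bar A^r=\frac1K\sum_{k<K}A_{\hat\Theta^{r,k}},
$$

where $n^r$ is the averaged noise and $e^r$ the averaged bias. On every sample path, $\bar A^r$ is $\mu$-coercive and has norm at most $M$.

**(i) Noise.** The first part of $n^r$ is $\bar A^r\big(\frac1S\sum_{i\in\mathcal S_r}\nabla f_i(x^r)-p^r\big)$. It vanishes if $S=N$. Otherwise $\bar A^r$ is known before the round. The sample mean is then conditionally unbiased, and its variance is $\rho$ times the population variance.

The second part averages the $SK$ terms $A(g-q)$. Ordered by $k$ and then by $i$, these are martingale differences drawn after $\mathcal S_r$, each with second moment at most $M^2\sigma_l^2$. They are orthogonal to one another and to the first part. Hence

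$$
\mathbb E_rn^r=0,\qquad\|n\|_R^2\le M^2V .
\tag{7}
$$

**(ii) Bias.** By (3), the array $x_i^{r,k}-x^r$ has norm at most $\eta K(\alpha\|\tilde g\|_R+\beta\|m\|_R)$. The triangle inequality, applied to the three bias terms, gives

$$
B:=\|e\|_R\le L_\Theta\sqrt D+\nu G+ML\eta K\big(\alpha MG+\beta\|m\|_R\big).
\tag{8}
$$

### A.4 Final Rate

Let $U=MF+B$. The decomposition and (7) give

$$
\langle p,v\rangle_R\ge\mu F^2-FB,\qquad\|\bar v\|_R\le U,\qquad\|v\|_R\le U+M\sqrt V .
\tag{9}
$$

Insert these into Lemma A.1. Since $(U+M\sqrt V)^2\le\frac32U^2+3M^2V$ and $\frac\beta\alpha+\frac32\le\frac3{2\alpha}$,

$$
\mu F^2-FB\le\mu T+\frac{3L\gamma}{2\alpha}U^2,\qquad T:=\frac1\mu\Big(\frac{\Delta}{\gamma R}+3L\gamma M^2V\Big).
$$

Put $b=B/\mu$, so that $U\le M(F+b)$. The condition on $\gamma$ yields

$$
F^2-Fb\le T+\tfrac34(F+b)^2,
$$

which is the same as $(F-5b)^2\le4T+28b^2$. Therefore

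$$
F\le2\sqrt T+11B/\mu .
\tag{10}
$$

Finally, $\|m\|_R\le\|v\|_R\le MG$, so (8) gives $B\le L_\Theta\sqrt D+\nu G+\eta KLM^2G$. Squaring (10) proves (4). The initial states of a round were never used, so the proof covers FedSOA too. ∎

## Appendix B. Proofs of the Corollaries

**Corollary 4.6.** The parameters satisfy the conditions of Theorem 4.5. They also give

$$
\frac{\Delta}{\gamma R}+L\gamma V\lesssim\frac{L\Delta}R+\sqrt{\frac{L\Delta V}{R}},\qquad(\eta KLG)^2\le\frac{L\Delta}R .
$$

Substituting in (4) and splitting $V$ proves (5). ∎

**Corollary 4.7.** In (8), use $\|m\|_R\le MF+B+M\sqrt V$, which follows from (6) and (9). Since $ML\gamma\le\frac{\mu}{32M}\le\frac1{32}$,

$$
B\le B_0+\frac{\mu F+B}{32},\qquad B_0:=L_\Theta\sqrt D+\nu G+L\gamma M^2(\alpha G+\sqrt V).
$$

Thus $B\le(32B_0+\mu F)/31$. Substitute this in (10) and move $\frac{11}{31}F$ to the left, obtaining $F^2\lesssim T+B_0^2$. Because $\alpha\lesssim L\gamma\lesssim1$,

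$$
\mathcal G_R\lesssim\frac{\Delta}{\gamma R}+L\gamma V+(L\gamma)^4G^2+L_\Theta^2D+\nu^2G^2 .
$$

For the stated $\gamma$, the first three terms are $\lesssim L\Delta/R+\sqrt{L\Delta V/R}+G^{2/5}(L\Delta/R)^{4/5}$. ∎

## Appendix C. Proof of Theorem 4.8

In every example $N=2$, $\sigma_l=0$, $L_\Theta=1$ and $\Theta^0=0$, and the reference states are $0$.

### C.1 Drift and Nonlinearity

Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-\frac12$ otherwise. Take

$$
f_1(x)=(1+\varepsilon)H(x+2),\qquad f_2(x)=(1-\varepsilon)H(x-2),\qquad x^0=0 .
$$

On $[-1,1]$ we have $f_1'=1+\varepsilon$, $f_2'=-(1-\varepsilon)$ and $f'=\varepsilon$. Everywhere, $|f_i'-f'|\le1$.

With either preconditioner below, the assumptions hold with $L=2$, $G=\frac54$, $\mu=\frac12$ and $M=\frac32$. Condition (2) reads $\eta K\le\frac1{36}$. In a round starting from $(x^r,m^r,\Theta^r)=(0,0,0)$, each client moves at most $\eta KMG<1$, so its gradient stays constant. We show that such a round ends at $(0,0,0)$. Induction then gives $\mathcal G_R=\varepsilon^2$.

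**(a)** Let $\delta=K\varepsilon/(K-1)\le\frac12$, and set

$$
P_\theta(v)=\big(1+\operatorname{clip}(\theta,[-\tfrac12,\tfrac12])\big)v,\qquad\mathrm{UpdateState}(\theta,g)=-\delta\operatorname{sign}(g).
$$

Both clients apply state $0$ at the first step. Afterwards they apply $-\delta$ and $\delta$, respectively. Hence

$$
\begin{aligned}
2Kv^r&=2\varepsilon+(K-1)\big[(1-\delta)(1+\varepsilon)-(1+\delta)(1-\varepsilon)\big]\\
&=2K\varepsilon-2(K-1)\delta=0 .
\end{aligned}
$$

The final states average to $0$, so the round ends at $(0,0,0)$. Here $\bar\Delta_D=\delta^2$ and $D=\frac{K}{K-1}\varepsilon^2(1+\varepsilon^2)\le3\varepsilon^2$.

For $K=2$, one may instead use $\mathrm{UpdateState}(\theta,g)=-\delta\operatorname{sign}(g)-\theta$. The successive states are then $0,\mp\delta,0$. The applied states are unchanged, but now $\bar\Delta_D=0$.

**(b)** Keep the state at $0$ and let $P_\theta(v)=v-\varepsilon|v|$. The two directions are $1-\varepsilon^2$ and $-(1-\varepsilon^2)$, so $v^r=0$. With $A_\theta=1$ and $\nu=\varepsilon$, we have $\nu^2G^2\le2\varepsilon^2$.

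### C.2 Client Sampling

Take $f_{1,2}(x)=\frac12(x\pm1)^2$, $S=K=1$, $P=I$ and $x^0=1$. Then $f'(x)=x$, $L=\rho=\zeta=1$ and $\Delta=\frac12$. The run has finitely many sample paths, so a finite $G$ exists. Its value does not affect (1), since $\bar\Delta_D=0$.

We have $v^r=x^r+s_r$, with independent uniform signs $s_r$. The recursion is linear and time-invariant, so

$$
x^r=a_r+\sum_{j=1}^rb_js_{r-j}
$$

for deterministic coefficients with $a_0=1$. If every sign is $-1$, the iterate stays at $1$. Thus $\sum_{j\le t}b_j=1-a_t$ for every $t$. By Cauchy–Schwarz,

$$
\mathbb E(x^r)^2=a_r^2+\sum_{j\le r}b_j^2\ge a_r^2+\frac{(1-a_t)^2}{t}\qquad(1\le t\le r).
$$

If $a_t\ge\frac12$ for all $0\le t\le\sqrt R$, then $R\mathcal G_R\ge\sqrt R/4$. Otherwise $a_t<\frac12$ for some $1\le t\le\sqrt R$. Each of the $R-t\ge R/2$ rounds $r\ge t$ then contributes at least $1/(4\sqrt R)$. In both cases $\mathcal G_R\ge R^{-1/2}/8$.

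### C.3 Plain Model Averaging

Take $f_1(x)=x^2+x$, $f_2(x)=-x$, $S=K=2$, $P=I$, $x^0=1$ and $\gamma=2\eta$. Then $f(x)=x^2/2$, $L=2$ and $\mu=M=1$. Put

$$
h=\eta(1-\beta)\le\tfrac1{16},\qquad c=\beta(1-h/2)\in[0,1],\qquad\lambda=2h(1-h).
$$

Let $d_0=0$ and $d_r=x^r-x^{r-1}=-2\eta m^r$. Averaging the four gradients of a round gives $v^r=(1-h)x^r-\frac h2+\frac\beta4d_r$. Hence

$$
d_{r+1}=c\,d_r-\lambda x^r+h^2 .
\tag{11}
$$

Let $Q=R\mathcal G_R=\sum_{r<R}(x^r)^2$.

**Case 1: $h\le R^{-2/5}$.** For $x\in[\frac12,1]$ we have $0\le\lambda x-h^2\le2h$. Induction in (11) therefore gives

$$
-2hr\le d_r\le0,\qquad1\ge x^r\ge1-hr(r+1)\ge\tfrac12
$$

for all integers $0\le r\le R^{1/5}/2$. Thus $Q\ge R^{1/5}/8$.

**Case 2: $h>R^{-2/5}$.** Sum (11) over $0\le r\le R-2$. Using $|x^r|\le\sqrt Q$, Cauchy–Schwarz and $h\sqrt R\ge1$, we get

$$
\begin{aligned}
(R-1)h^2&=(x^{R-1}-x^0)-c(x^{R-2}-x^0)+\lambda\sum_{r\le R-2}x^r\\
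&\le4\sqrt Q+2h\sqrt{RQ}\le6h\sqrt{RQ}.
\end{aligned}
$$

Thus $Q\ge h^2R/144\ge R^{1/5}/144$.

**A uniform value of $G$.** If $h=0$, the iterate is constant. Otherwise set $y_r=x^r-h^2/\lambda$ and

$$
\Phi_r=\tfrac{1+c}2d_r^2+\lambda y_r(y_r-d_r).
$$

Equation (11) gives $\Phi_{r+1}-\Phi_r=-\frac{1-c}2(d_r+d_{r+1})^2\le0$. Also $\Phi_r\ge\lambda y_r^2/2$ and $\Phi_0\le\lambda$, so $y_r^2\le2$.

Consequently $x^r$, $d_r$ and the local points $x^r-hf_i'(x^r)+\beta d_r/2$ are bounded by absolute constants. Assumption 4.2 therefore holds with $G$ independent of $R$ and of the tuning. In particular, the exponent $4/5$ in Corollary 4.7 cannot be improved. ∎
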